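\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Coloured perceptrons as normal forms for convex storage\\ in single-layer binary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider single-layer binary networks with an arbitrary set of $D$ multi-neuron interactions, a fixed number of outputs and independent unbiased patterns. For convex Lipschitz costs and convex sign-symmetric constraints on the couplings, every such network is proved to have asymptotically the free energy of a coloured (Ashkin-Teller) perceptron. At a given accuracy, this perceptron consists of ordinary binary sites and a bounded number of independent sites with $\log_2D+O(1)$ colours. The reduction also preserves the capacity, defined by storage with positive stability and a vanishing fraction of errors. For one output and the spherical constraint, Gardner's capacity curve holds if and only if every coset of a group of at most $D$ neuron products contains only $o(D)$ of the interactions.
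\end{abstract}

\maketitle

\section{Introduction}

Gardner \cite{Ga88} found that a perceptron with spherical couplings stores random patterns with stability $\kappa\ge0$ up to the load
\begin{equation}
 \alpha_G(\kappa)=1/\E(\kappa-g)_+^2 ,\qquad g\sim N(0,1).
 \label{gardner}
\end{equation}
This formula contains Cover's value $\alpha_G(0)=2$ \cite{Co65} and has since been proved \cite{ST03,St13}. Kohring \cite{Ko90} obtained the same two bits per coupling for networks with many-neuron interactions, which led to the suggestion that the value is common to all binary networks.

Boll\'e and Koz{\l}owski \cite{BK} tested this suggestion on coloured perceptrons. In these models a site carries several binary neurons, and products of neurons from one site have their own couplings. Using replicas and simulations, they estimated the capacities of two models with two colours and two outputs. Behind their work lies a general question. If any collection of products of neurons may serve as the interactions, which storage properties can occur, and what in the collection determines them?

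Earlier results concern particular classes of networks. Threshold functions built from all products up to a given degree are studied in \cite{BV19,An26}. Equivalence with Gaussian patterns is known under a central limit assumption on the local fields \cite{MS22}, for random features \cite{HL23}, and for certain mixtures with random labels \cite{GKLSZ}. Related universality theorems cover matrices with polynomially small overlaps \cite{DSL,GJKP} and quadratic features \cite{NLS}. Departures from Gaussian behaviour are analysed in \cite{YLTL} and, by the replica method for independent heavy-tailed entries, in \cite{TTK}. We know of no earlier description that covers an arbitrary set of interactions.

We show that, for convex storage problems with a fixed number of outputs, coloured perceptrons already display every possible behaviour. Take any single-layer network with $D$ couplings and unbiased random patterns. To any given accuracy, it has the free energy of a coloured perceptron made of ordinary binary sites and a bounded number of independent \emph{giant} sites, each with $O(D)$ states. All other relations among the interactions are irrelevant. The capacity, at positive stability and with a vanishing fraction of errors, is preserved as well. No assumption is made on the orders of the interactions, on their overlaps or on the number of inputs. For one output we also show that giant sites are exactly what makes Eq.~(\ref{gardner}) fail.

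The proof splits the interactions into structured pieces and a remainder, in the manner of Green and Sisask \cite{GS08}. Patterns are then exchanged one at a time, as in Lindeberg's method \cite{Ch06,MS22}. The main new step is a variance bound for vector functions of the learned couplings, which we apply to the Fourier coefficients of a local field. The use of log-concavity to control fluctuations in the Gardner problem goes back to \cite{ST03}.

Section II defines the networks. Section III states and proves the reduction. Section IV characterizes the networks that obey Gardner's formula and gives examples, and Sec.~V lists what remains open. Two estimates are proved in the appendices.

\section{The model}

A configuration $z\in\{\pm1\}^{n+k}$ consists of $n$ input and $k$ output neurons. The number $k$ is fixed and $n$ is arbitrary. The sets of neurons form a group $\Gamma$ under symmetric difference, written $+$. The products $\chi_S(z)=\prod_{i\in S}z_i$ satisfy $\chi_S\chi_{S'}=\chi_{S+S'}$. We write $T(S)$ for the set of outputs in $S$.

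A \emph{network} is any set $\cS\subset\Gamma$ of $D$ interactions with $T(S)\ne\emptyset$. Each interaction has its own real coupling $J_S$. The network is a \emph{coloured perceptron} if its inputs are grouped into sites and no interaction contains inputs from two sites. The neurons of a site are its colours.

The patterns $z^1,\dots,z^p$ are independent and uniform. We take $p=\lfloor\alpha D/k\rfloor$, so that $\alpha$ counts bits per coupling. A pattern enters through the unit vector $a=a(z)$ and the fields $\lambda=(\lambda_T)_{T\neq\emptyset}$, where
\begin{equation}
 a_S=\frac{\chi_S(z)}{\sqrt D},\qquad
 \lambda_T(a,J)=\sum_{S\in\cS:\,T(S)=T}a_SJ_S .
\end{equation}
Reversing a set $F$ of outputs lowers $a\cdot J$ by twice the aligning field
\[
 \Lambda_F=\sum_{T:\,|T\cap F|\ {\rm odd}}\lambda_T .
\]
Fix a nonempty family $\cF$ of nonempty sets of outputs. A pattern is \emph{stored with stability} $\kappa$ if $\Lambda_F\ge\kappa$ for all $F\in\cF$. For $k=1$ this is the usual perceptron condition. For $k=2$ and the interactions $\xi_i\xi_0$, $\eta_i\eta_0$, $\xi_i\eta_i\xi_0\eta_0$, the choice of all $F$ gives the conditions of model I of \cite{BK}, and the choice $|F|=1$ gives those of model II. Their $\kappa$ differs from ours by a factor $\sqrt3$.

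The couplings range over an \emph{admissible} set $B$. By this we mean a compact convex subset of $\{|J|^2\le D\}$ which has nonempty interior and is unchanged when any coupling changes sign. Examples are the ball itself, a product of balls with one factor for each field, and the cube $[-1,1]^D$. For $k=1$ and $\kappa>0$, storage in the ball is equivalent to storage on its boundary sphere.

A \emph{cost} is a convex Lipschitz function $V(\lambda)\ge0$. With $a^\mu=a(z^\mu)$, we define the energy and the free energy by
\begin{equation}
 E(J)=\sum_{\mu=1}^pV\big(\lambda(a^\mu,J)\big),\qquad
 f_\cS(\beta)=-\frac1{\beta D}\,\E\ln\int e^{-\beta E(J)}\,\gamma_B(dJ).
\end{equation}
Here $\gamma_B$ is the standard Gaussian measure conditioned on $B$. We also set $f_\cS(\infty)=\E\min_BE/D$.

As in \cite{GD88,BK}, the capacity is read off from the fraction of errors. Let $e(\alpha,\kappa)$ be the expected minimum over $J\in B$ of the fraction of patterns that are not stored with stability $\kappa$. For a sequence of networks and admissible sets with $D\to\infty$, put
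\begin{equation}
 \kappa_c(\alpha)=\sup\{\kappa>0:\ e(\alpha,\kappa)\to0\},\qquad
 \alpha_c(\kappa)=\sup\{\alpha>0:\ \kappa_c(\alpha)>\kappa\},
\end{equation}
with $\sup\emptyset=0$. Thus $\alpha_c(0)$ is the capacity in the limit of small positive stability.

\section{Reduction to coloured perceptrons}

Any network is trivially a coloured perceptron with a single site. The content of the next theorem is that sites with $O(D)$ states suffice, and that only a bounded number of them need more than one colour.

\begin{theorem}\label{main}
For every $\eps\in(0,1)$ there is a number $K=K(\eps)$ such that to each network $\cS$ with $D\ge K$ couplings one can assign a coloured perceptron $\cS_\eps$ with the following properties.
\begin{itemize}
\item[(a)] The two networks have the same outputs. Their interactions correspond one to one, with the same output parts, so both can be given the same admissible set $B$.
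\item[(b)] $\cS_\eps$ has at most $K$ giant sites. Each has at most $\log_2D+K$ colours and carries at least $D/K$ interactions. Every other site is a single neuron which occurs in a single interaction.
\item[(c)] Fix $k$, $\alpha$, a cost $V$ and $\beta\in(0,\infty]$. Then
\[
 \lim_{\eps\to0}\ \sup_{\cS,\,B}\ \big|f_\cS(\beta)-f_{\cS_\eps}(\beta)\big|=0 ,
\]
where the supremum runs over all networks with $k$ outputs and $D\ge K(\eps)$, and over all admissible $B$.
\item[(d)] Take any sequence of networks and admissible sets with $k$ fixed and $D\to\infty$. Let $\eps\to0$ along it, with $K(\eps)\le D$. Then, for every $\cF$, the sequences $\cS$ and $\cS_\eps$ have the same $\kappa_c(\alpha)$ for all $\alpha>0$, and hence the same $\alpha_c(\kappa)$ for all $\kappa\ge0$.
\end{itemize}
\end{theorem}

Throughout, $\omega(s)=1/\ln(e/s)$ for $0<s\le1$, with $\omega(0)=0$ and $\omega(s)=1$ for $s>1$.

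\subsection{Construction of the sites}

For $A\subset\Gamma$ let $r_A(u)=|A\cap(A+u)|$. The additive energy of $A$ is
\begin{equation}
 Q(A)=\sum_ur_A(u)^2=\#\{(S_1,\dots,S_4)\in A^4:\ S_1+S_2+S_3+S_4=\emptyset\}.
\end{equation}
We use the following known fact.

\smallskip
\noindent\emph{Inverse theorem.} For every $\eps\in(0,1)$ there is $c=c(\eps)\in(0,\eps]$ such that, if $|A|\le D$ and $Q(A)>\eps D^3$, then some coset of a subgroup with at most $D$ elements contains at least $cD$ elements of $A$.
\smallskip

Indeed, the Balog-Szemer\'edi-Gowers theorem \cite{BSG} gives $A'\subset A$ with $|A'|\ge c_1D$ and $|A'+A'|\le C_1|A'|$. By Ruzsa's theorem \cite{Ru99}, $A'$ lies in a subgroup of size at most $C_2|A'|$. All constants depend only on $\eps$. It remains to pass to a subgroup of bounded index and to choose its best coset.

Fix $\delta=\delta(\eps)\in(0,1)$ such that
\begin{equation}
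 (1+1/c)^2\,\omega(\delta)\le\eps ,
 \label{delta}
\end{equation}
and put $K=3/\delta$. Since $\delta\le\omega(\delta)$, the number $K$ exceeds $1/c$, $3/\eps$ and $1+1/\delta$.

An \emph{$\eps$-decomposition} of $\cS$ is a partition into sets $\cS_0,\cS_1,\dots,\cS_L$ with $0\le L\le1/c$, together with subgroups $H_j\supset\cS_j$ for $1\le j\le L$, such that
\begin{equation}
 Q(\cS_0)\le\eps D^3,\qquad
 \max_v|A_j\cap(H_j+v)|\le\delta D\quad(1\le j\le L).
 \label{dec}
\end{equation}
Here $A_j=\cS_0\cup\cS_{j+1}\cup\dots\cup\cS_L$, so that $A_0=\cS$ and $A_L=\cS_0$.

\begin{lemma}\label{split}
Every network has an $\eps$-decomposition with $|\cS_j|\ge cD$ and $|H_j|\le2^{1+1/\delta}D$ for $j\ge1$.
\end{lemma}

\begin{proof}
Start from $A_0=\cS$. If $Q(A_{j-1})\le\eps D^3$, stop and put $\cS_0=A_{j-1}$. Otherwise take the coset $H+v$ which the inverse theorem gives for $A_{j-1}$, and put $H_j=H\cup(H+v)$. As long as a coset $H_j+v'\neq H_j$ contains more than $\delta D$ elements of $A_{j-1}$, replace $H_j$ by the subgroup $H_j\cup(H_j+v')$. This happens fewer than $1/\delta$ times. Then put $\cS_j=A_{j-1}\cap H_j$ and $A_j=A_{j-1}\setminus H_j$. Each round removes at least $cD$ interactions, so $L\le1/c$.
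\end{proof}

We build $\cS_\eps$ from this decomposition. For $j\ge1$ choose a basis $e_1,\dots,e_{n_j}$ of $H_j$ over $\mathbb F_2$, and create a site with new inputs $\xi_{j1},\dots,\xi_{jn_j}$. Let $\iota_j$ be the injective homomorphism on $H_j$ with
\[
 \iota_j(e_i)=\{\xi_{ji}\}\cup T(e_i).
\]
Replace each $S\in\cS_j$ by $\iota_j(S)$. Replace each $S\in\cS_0$ by $\{\xi_S\}\cup T(S)$, where $\xi_S$ is a new input. Since $T$ is a homomorphism, output parts are preserved. This proves (a) and (b).

The two networks are compared through a third model. Given an $\eps$-decomposition, define the \emph{decoupled} pattern vector $\tilde a$ by
\begin{equation}
 \tilde a_S=\frac{\chi_S(z_j)}{\sqrt D}\quad(S\in\cS_j,\ j\ge1),\qquad
 \tilde a_S=\frac{g_S}{\sqrt D}\quad(S\in\cS_0).
\end{equation}
Here $z_1,\dots,z_L$ are uniform configurations, the $g_S$ are standard Gaussian variables, and all are independent. Let $\tilde f$ be the free energy with independent copies of $\tilde a$ as pattern vectors.

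\begin{proposition}\label{compare}
Fix $k$, $\alpha$, $V$ and $\beta\in(0,\infty]$. Then $f_\cS(\beta)-\tilde f(\beta)\to0$ as $\eps\to0$, uniformly over networks with $D\ge K(\eps)$, their $\eps$-decompositions and admissible sets.
\end{proposition}

This implies (c). To see it, note that the images of the $\cS_j$ and $H_j$ form an $\eps$-decomposition of $\cS_\eps$. A coset of $\iota_j(H_j)$ contains at most one interaction from outside site $j$, and $1\le\delta D$. The image of $\cS_0$ is linearly independent, so its additive energy is at most $3D^2\le\eps D^3$. Finally, the two decompositions give the same law of $\tilde a$, because in both the products belonging to a basis of $H_j$ are independent uniform signs.

In Secs.~III\,B and III\,C we prove Proposition~\ref{compare}. There, $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly as in the proposition. We first take $\beta$ finite and absorb it into $V$. We may assume that $V$ is $C^1$, since mollification changes $V$, and hence the free energies, by a uniformly small amount.

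\subsection{The law of the local fields}

Consider a system of at most $\alpha D$ independent pattern vectors, each distributed as $a$ or as $\tilde a$. Both laws satisfy
\begin{equation}
 \E\,aa^{\top}=I/D,\qquad \E|a|^4\le3 .
 \label{iso}
\end{equation}
Let $J^1,\dots,J^m$ be independent replicas from its Gibbs measure, which is proportional to $e^{-E(J)}\gamma_B(dJ)$. For fixed real numbers $\theta_{T,l}$ put
\begin{equation}
 w_S=\sum_{l=1}^m\theta_{T(S),l}\,J^l_S ,\qquad\text{so that}\qquad
 a\cdot w=\sum_{T,l}\theta_{T,l}\,\lambda_T(a,J^l).
 \label{w}
\end{equation}
Constants $C$ may depend on $k$, $\alpha$, $V$, $m$ and an upper bound for $|\theta|$. In particular $|w|\le C\sqrt D$. Expectations are taken over both patterns and replicas.

\begin{lemma}\label{poincare}
Let $N$ be a $C^1$ and $1$-Lipschitz map from $\R^\cS$ to a Euclidean space. Then
\begin{equation}
 \E\big|N(w)-\E N(w)\big|^2\le C\,D\ \omega\!\left(\frac{\E\|\nabla N(w)\|_{\rm HS}^2}{D}\right),
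\end{equation}
where $\|\cdot\|_{\rm HS}$ is the Hilbert-Schmidt norm.
\end{lemma}

The proof is in Appendix A. We also need a gauge symmetry. For a fixed configuration $z_0$, multiplying each coordinate $S$ by $\chi_S(z_0)$ preserves the laws of $a$ and $\tilde a$ and the measure $\gamma_B$. It therefore preserves the law of $w$.

\begin{lemma}\label{fields}
If $a$ and $\tilde a$ are independent of $w$, then $\E e^{ia\cdot w}-\E e^{i\tilde a\cdot w}=o(1)$.
\end{lemma}

\begin{proof}
For $A\subset\cS$ and $u\in\Gamma$ put
\[
 \Phi_A(z)=\exp\Big(\frac i{\sqrt D}\sum_{S\in A}w_S\chi_S(z)\Big),\qquad
 \hat\Phi_A(u)=\E_z\,\Phi_A(z)\chi_u(z),\qquad
 \varphi_A=\E\,\hat\Phi_A(\emptyset).
\]
The gauge transformation multiplies $\hat\Phi_A(u)$ by $\chi_u(z_0)$. Hence all Fourier coefficients of $\Psi_A=\Phi_A-\varphi_A$ have mean zero. For the same reason $\E w=0$.

By Parseval's identity, $\sum_u|\hat\Phi_A(u)|^2=1$ and the map $w\mapsto\sqrt D\,\hat\Phi_A$ is $1$-Lipschitz. For $S\in A$,
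\begin{equation}
 \frac{\partial}{\partial w_S}\sqrt D\,\hat\Phi_A(u)=i\,\hat\Phi_A(u+S).
 \label{der}
\end{equation}
Given $U\subset\Gamma$, apply Lemma~\ref{poincare} to $N=(\sqrt D\,\hat\Phi_A(u))_{u\in U}$. By Eq.~(\ref{der}),
\[
 \|\nabla N\|_{\rm HS}^2=\sum_v|\hat\Phi_A(v)|^2\,|A\cap(U+v)| .
\]
We obtain the basic estimate
\begin{equation}
 \sum_{u\in U}\E|\hat\Psi_A(u)|^2\le C\,\omega\Big(\frac1D\max_v|A\cap(U+v)|\Big).
 \label{spread}
\end{equation}

\emph{The giant sites decouple.} We have $\Phi_{A_{j-1}}=\Phi_{\cS_j}\Phi_{A_j}$, and the Fourier coefficients of $\Phi_{\cS_j}$ vanish outside $H_j$. The Cauchy-Schwarz inequality and Eqs.~(\ref{dec}) and (\ref{spread}) give
\[
 |\varphi_{A_{j-1}}-\varphi_{\cS_j}\varphi_{A_j}|
 =\Big|\E\sum_{u\in H_j}\hat\Phi_{\cS_j}(u)\hat\Psi_{A_j}(u)\Big|
 \le C\sqrt{\omega(\delta)} .
\]
All the $\varphi$'s have modulus at most one. Summing over $j$ and using Eq.~(\ref{delta}), we find
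\begin{equation}
 \E e^{ia\cdot w}=\varphi_\cS=\varphi_{\cS_0}\prod_{j=1}^L\varphi_{\cS_j}+o(1).
 \label{factor}
\end{equation}

\emph{The remainder is Gaussian.} Take $A=\cS_0$ and define
\[
 N_S(w)=\tfrac12\big(\sqrt D\,\hat\Phi_A(S)-i\varphi_Aw_S\big),\qquad S\in A .
\]
This map is $1$-Lipschitz, and $\E N=0$ because $\emptyset\notin A$. By Eq.~(\ref{der}), $\partial N_S/\partial w_{S'}=\frac i2\hat\Psi_A(S+S')$ for $S'\in A$. Therefore
\[
 \|\nabla N\|_{\rm HS}^2=\tfrac14\sum_ur_A(u)\,|\hat\Psi_A(u)|^2 .
\]
Since $Q(A)\le\eps D^3$, the set $U=\{u:r_A(u)>\eps^{1/3}D\}$ has at most $\eps^{1/3}D$ elements. On $U$ we use $r_A\le D$ and Eq.~(\ref{spread}). Outside $U$ we use $\sum_u\E|\hat\Psi_A(u)|^2\le1$. This gives
\[
 \E\|\nabla N\|_{\rm HS}^2/D\le C\omega(\eps^{1/3})+\eps^{1/3}=o(1).
\]
A second application of Lemma~\ref{poincare} yields $\E|N|^2=o(1)\,D$.

Let $W=\sum_{S\in A}a_Sw_S$, let $q=\sum_{S\in A}w_S^2/D$, and let $\sigma^2=\E q$. Then
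\[
 \big|\E\,We^{iW}-i\sigma^2\varphi_A\big|=\frac2D\Big|\E\sum_{S\in A}w_SN_S\Big|\le\sigma\cdot o(1).
\]
This holds uniformly when $\theta$ is replaced by $s\theta$ with $0<s\le1$, which multiplies $W$ and $\sigma$ by $s$. So $\varphi(s)=\E e^{isW}$ satisfies the Stein equation \cite{Stein}
\[
 \varphi'(s)=-s\sigma^2\varphi(s)+o(1),\qquad\varphi(0)=1 .
\]
Integration gives
\begin{equation}
 \varphi_{\cS_0}=e^{-\sigma^2/2}+o(1).
 \label{gauss}
\end{equation}

\emph{The decoupled vector.} By construction,
\[
 \E e^{i\tilde a\cdot w}=\E\Big[e^{-q/2}\prod_{j=1}^L\hat\Phi_{\cS_j}(\emptyset)\Big].
\]
Equation (\ref{spread}) with $U=\{\emptyset\}$ bounds the variance of each $\hat\Phi_{\cS_j}(\emptyset)$ by $C\omega(1/D)\le C\omega(\delta)$. Lemma~\ref{poincare} for the scalar function $\sqrt{D(1+q)}$ gives the same bound for the variance of $q$, since $q\le C$. All factors have modulus at most one, so the expectation equals $e^{-\sigma^2/2}\prod_{j\ge1}\varphi_{\cS_j}$ up to an error $C(L+1)\sqrt{\omega(\delta)}=o(1)$. Comparison with Eqs.~(\ref{factor}) and (\ref{gauss}) completes the proof.
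\end{proof}

\subsection{The free energy}

\begin{proof}[Proof of Proposition~\ref{compare}]
Replace the $p$ pattern vectors by decoupled ones, one at a time. In a given step, let $\langle\cdot\rangle$ be the Gibbs average for the other $p-1$ patterns. The expected logarithm of the partition function changes by $\E\ln\tilde X-\E\ln X$, where
\[
 X=\langle e^{-V(\lambda(a,J))}\rangle,\qquad \tilde X=\langle e^{-V(\lambda(\tilde a,J))}\rangle .
\]
It suffices to show that this change is $o(1)$, uniformly in the step.

Suppose that it stays away from zero along a sequence of such systems with $\eps\to0$. For each $m$, the vectors $(\lambda(a,J^l))_{l\le m}$ and $(\lambda(\tilde a,J^l))_{l\le m}$ have bounded second moments, by Eq.~(\ref{iso}). Along a subsequence they converge in law for every $m$. By Lemma~\ref{fields} and Eq.~(\ref{w}), the two limits agree. Now
\[
 \E X^m=\E\prod_{l=1}^me^{-V(\lambda(a,J^l))},
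\]
and similarly for $\tilde X$. Hence $X$ and $\tilde X$ converge to the same law on $[0,1]$. Jensen's inequality gives $\E(\ln X)^2\le\E\langle V^2\rangle\le C$, and the same holds for $\tilde X$. The limit therefore has no mass at zero, and the logarithms are uniformly integrable. So $\E\ln\tilde X-\E\ln X\to0$, a contradiction. This settles finite $\beta$.

Now restore $\beta$. Let $J^*$ minimize $E$ on $B$, and let $t=1/\beta\le1$. The map $J\mapsto(1-t)J^*+tJ$ sends $B$ into itself and has Jacobian $t^D$. The Gaussian density varies on $B$ by a factor at most $e^{D/2}$. By convexity of $E$,
\[
 \int e^{-\beta E}\,d\gamma_B\ge t^De^{-D/2}\,e^{-\beta E(J^*)}\int e^{-E}\,d\gamma_B .
\]
Jensen's inequality then gives $0\le f(\beta)-f(\infty)\le(C+\ln\beta)/\beta$ in both models, with $C$ independent of $\beta$. The case $\beta=\infty$ follows.
\end{proof}

\subsection{The maximal capacity}

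\begin{proof}[Proof of Theorem~\ref{main}(d)]
Use the cost $V_\kappa=\max_{F\in\cF}(\kappa-\Lambda_F)_+$, and write $f^\kappa$ for its free energy at $\beta=\infty$. We claim that, for any sequence of networks and $0<\kappa'<\kappa$,
\begin{equation}
 e(\alpha,\kappa)\to0\quad\Longrightarrow\quad f^\kappa\to0\quad\Longrightarrow\quad e(\alpha,\kappa')\to0 .
 \label{link}
\end{equation}
Together with (c), this proves (d). The second implication holds because a pattern which is not stored with stability $\kappa'$ has $V_\kappa>\kappa-\kappa'$.

For the first, let $M(I)$ be the minimal energy of the patterns with indices in $I$. For $\mu\in I$,
\[
 0\le M(I)-M(I\setminus\mu)\le V_\kappa\big(\lambda(a^\mu,J')\big),
\]
where $J'$ is the minimizer of least norm for $I\setminus\mu$. It is independent of $a^\mu$. Given the other patterns, the right side therefore has second moment at most $C$.

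Reveal the patterns one by one. The martingale differences of $M(I)$ have the form $Y_\mu-\E_{\mu-1}Y_\mu$, where
\[
 Y_\mu=\E_\mu[M(I)-M(I\setminus\mu)]\ge0,\qquad \E_{\mu-1}Y_\mu^2\le C .
\]
As in \cite{Ma03}, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
\[
 \Pr\{M(I)\le\E M(I)-s\}\le e^{-s^2/(2Cp)} .
\]

Suppose that $\E M(\{1,\dots,p\})\ge c_0p$ along a subsequence, with $c_0>0$. Removing one pattern lowers this expectation by at most $\sqrt C$. For small $\rho>0$, every $I$ with $|I|\ge(1-\rho)p$ thus satisfies $\E M(I)\ge c_0p/2$, and so
\[
 \Pr\{M(I)=0\}\le e^{-c_0^2p/(8C)} .
\]
There are at most $(e/\rho)^{\rho p}$ such sets. If $\rho$ is small enough, then with probability tending to one none of them can be stored. Hence $e(\alpha,\kappa)\not\to0$.
\end{proof}

\section{Comparison with the standard perceptron}

We now determine when the giant sites can be omitted. Define the \emph{block fraction}
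\begin{equation}
 b(\cS)=\frac1D\max\big\{|\cS\cap(H+v)|:\ v\in\Gamma,\ H\text{ a subgroup with }|H|\le D\big\}.
\end{equation}
A subgroup consists of all products of some generating products. It is thus the complete set of interactions of one Ashkin-Teller site, whose colours may be composite.

Let $\kappa_G(\alpha)$ be the inverse function of Eq.~(\ref{gardner}) for $\alpha<2$, and let it be zero for $\alpha\ge2$.

\begin{theorem}\label{iff}
Consider a sequence of networks with $k$ fixed and $D\to\infty$. Then $b(\cS)\to0$ if and only if $Q(\cS)/D^3\to0$. Moreover:
\begin{itemize}
\item[(a)] Suppose $b(\cS)\to0$. For any admissible sets, the free energies agree asymptotically with those of the networks in which each $S$ is replaced by $\{\xi_S\}\cup T(S)$, with distinct inputs $\xi_S$. The functions $\kappa_c$ also agree.
\item[(b)] Let $k=1$ and let $B$ be the ball $|J|^2\le D$. Then $\kappa_c(\alpha)=\kappa_G(\alpha)$ for all $\alpha>0$ if and only if $b(\cS)\to0$. If $b(\cS)\not\to0$, then $\kappa_c(\alpha)<\kappa_G(\alpha)$ for all sufficiently small $\alpha>0$.
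\end{itemize}
\end{theorem}

\begin{proof}
If $bD$ interactions lie in a coset of size at most $D$, their pairwise sums take at most $D$ values. The Cauchy-Schwarz inequality then gives $Q(\cS)\ge b^4D^3$. The opposite implication is the inverse theorem.

Suppose $Q(\cS)/D^3\to0$. The trivial partition $\cS_0=\cS$ is an $\eps$-decomposition for some $\eps\to0$ with $K(\eps)\le D$. The same holds for the network with one input per interaction. By Proposition~\ref{compare}, both have asymptotically the free energy of independent Gaussian patterns. With Eq.~(\ref{link}), this proves (a).

Now let $k=1$, let $B$ be the ball, and let $\kappa>0$. Independent Gaussian patterns can all be stored with probability tending to one if $\alpha<\alpha_G(\kappa)$, and only with exponentially small probability if $\alpha>\alpha_G(\kappa)$ \cite{ST03,St13}. A union bound over the omitted patterns gives $\kappa_c=\kappa_G$ for this model. The proof of Eq.~(\ref{link}) applies to it unchanged, so $b(\cS)\to0$ implies $\kappa_c=\kappa_G$.

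Conversely, suppose $\eta=\limsup Q(\cS)/D^3>0$. In Appendix B we prove that
\begin{equation}
 \alpha\,\kappa_c(\alpha)^2\le1-(1+\eta)\alpha+O(\alpha^{3/2})\qquad(\alpha\to0).
 \label{small}
\end{equation}
On the other hand, Eq.~(\ref{gardner}) gives $1/\alpha\le\kappa_G^2+1$, that is, $\alpha\kappa_G^2\ge1-\alpha$.
\end{proof}

Four examples illustrate the results.

\emph{Many-neuron interactions.} Let $k=1$, let $B$ be the ball, and include all products of $d$ inputs, where $1\le d=o(n)$. The ratio $Q/D^3$ is the probability that the sum of three random interactions is again an interaction. Two of them share $d^2/n=o(d)$ inputs on average, so the sum has more than $d$ inputs with probability tending to one. Hence $\alpha_c(\kappa)=\alpha_G(\kappa)$, and in particular $\alpha_c(0)=2$, as found in \cite{Ko90} for fixed $d$.

\emph{Model I and the Potts perceptron.} The four-state Potts perceptron has two colours per site and two outputs. At each site it couples all three nonempty products of the colours to all three nonempty products of the outputs. Both it and model I have $Q=O(D^2)$, and both divide the couplings equally among the three fields. By Theorem~\ref{iff}(a), they have the same capacity per coupling. This confirms the equality suggested in \cite{BK} when the normalizations are imposed as inequalities.

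\emph{Overlapping blocks.} Let $k=1$, take three groups of $m$ inputs, and include all products which involve at most two of the groups. Each pair of groups, together with the output, generates a subgroup $H_j$. Assign each interaction to the first $H_j$ containing it. The coset intersections in Eq.~(\ref{dec}) are then $O(2^m)$, whereas $D\sim3\cdot4^m$. By Proposition~\ref{compare}, this network behaves for $m\to\infty$ like three \emph{independent} giant sites, although the states of any two of the original blocks determine the third.

\emph{A capacity below two.} Let $k=1$. Take one site with $m$ colours and all its $2^m$ products, where $2^m/D\to\nu\in(0,1]$, and let the other sites be ordinary. Only $\nu D(1-e^{-\alpha/\nu})+o(D)$ states of the giant site occur among the patterns. With probability tending to one, the pattern vectors therefore span a space of dimension
\[
 d\le D(1-\nu e^{-\alpha/\nu})+o(D).
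\]
At most $2\sum_{j<d}\binom{p-1}{j}$ output assignments can be realized \cite{Co65}. This is an exponentially small fraction if $p/d$ stays above two by a fixed amount. A union bound over the omitted patterns gives
\[
 \alpha_c(0)\le2(1-\nu e^{-2/\nu})<2 .
\]

\section{Concluding remarks}

Coloured perceptrons were introduced as one extension of the perceptron among many. Theorem~\ref{main} shows that, for convex storage of unbiased random patterns with a fixed number of outputs, they represent all single-layer binary networks. In particular, the supremum of $\alpha_c(\kappa)$ over all such networks equals its supremum over coloured perceptrons of the form constructed in Sec.~III\,A. For one output and spherical couplings, Theorem~\ref{iff} replaces the suggested universality of the capacity by an exact criterion for Gardner's curve. The order of the interactions plays no part in that criterion.

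Several questions remain. We have not computed the capacity for general giant sites. Our definition tolerates $o(p)$ errors and treats zero stability as a limit, so it does not decide storage without any error. Convexity is used essentially in Lemma~\ref{poincare}. The results therefore do not cover discrete couplings, or the constraint of \cite{BK} that each of several coupling vectors lie exactly on its own sphere.

\appendix

\section{Proof of the variance bound}

We prove Lemma~\ref{poincare}. Write $\mathbf J=(J^1,\dots,J^m)$ and $w=\Theta\mathbf J$, where the linear map $\Theta$ has norm at most $C$. Put
\[
 h=\|\nabla N(w)\|_{\rm HS}^2/D\le1,\qquad\bar h=\E h .
\]

Let $\pi$ be any probability measure on $B^m$ with a log-concave density relative to the standard Gaussian measure. By Caffarelli's theorem \cite{Ca00}, $\pi$ is the image of the standard Gaussian measure under a $1$-Lipschitz map $\tau$. For Lipschitz functions of a standard Gaussian vector $Z$, the covariance identity \cite{BGH} reads
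\[
 \Cov(f(Z),g(Z))=\int_0^1\E\,\nabla f(Z)\cdot\nabla g(Z_s)\,ds ,
\]
where $Z_s$ is a standard Gaussian vector with correlation $s$ to $Z$. Combining the two, we get for $C^1$ functions $F$ and $G$
\begin{equation}
 \Cov_\pi(F,G)=\E\,\nabla F(\mathbf J)\cdot R\,\nabla G(\mathbf J').
 \label{cov}
\end{equation}
Here $s$ is uniform on $[0,1]$, both $\mathbf J=\tau(Z)$ and $\mathbf J'=\tau(Z_s)$ have law $\pi$, and $R=\nabla\tau(Z)\nabla\tau(Z_s)^\top$ has operator norm at most one. The law of the triple $(\mathbf J,\mathbf J',R)$ depends only on $\pi$.

Let $\langle\cdot\rangle$ be the Gibbs average of the $m$ replicas. Equation (\ref{cov}), applied to each component of $N$, bounds the thermal variance:
\begin{equation}
 \E\big\langle|N-\langle N\rangle|^2\big\rangle\le CD\bar h .
 \label{thermal}
\end{equation}
Let $\langle\cdot\rangle_\mu$ be the average without pattern $\mu$, and put $\Delta_\mu=\langle N\rangle-\langle N\rangle_\mu$. The Efron-Stein inequality \cite{BLM} gives
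\begin{equation}
 \E|\langle N\rangle-\E N|^2\le\sum_\mu\E|\Delta_\mu|^2 .
 \label{ES}
\end{equation}

Fix $\mu$, and let $\E_a$ denote the expectation over $a^\mu$ alone. Let $P$ be the linear map $\mathbf J\mapsto(\lambda(a^\mu,J^l))_{l\le m}$, and put $U=\sum_lV(\lambda(a^\mu,J^l))\ge0$. Then $\nabla U=P^\top v$ with $|v|\le C$, and $P$ has norm at most $|a^\mu|$. By Eq.~(\ref{iso}),
\begin{equation}
 \E_aP^\top P=I/D,\qquad \E_aU^2\le C\quad\text{for each }\mathbf J\in B^m .
 \label{P}
\end{equation}

We estimate $\Delta_\mu$ in two ways. First, tilt $\langle\cdot\rangle_\mu$ by $e^{-sU}$, with $0\le s\le1$. The derivative in $s$ of the mean of $N$ is minus its covariance with $U$. By Eq.~(\ref{cov}), the component of this covariance along any unit vector is at most $C|a^\mu|$. Hence
\begin{equation}
 |\Delta_\mu|\le C|a^\mu| .
 \label{crude}
\end{equation}

Second, $\Delta_\mu=\Cov_\mu(N,e^{-U})/\langle e^{-U}\rangle_\mu$. Apply Eq.~(\ref{cov}) to the measure $\langle\cdot\rangle_\mu$, whose triple is independent of $a^\mu$. With $\E'$ denoting the expectation over the triple, Eq.~(\ref{P}) gives
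\begin{equation}
 \E_a|\Cov_\mu(N,e^{-U})|^2\le C\,\E'\E_a\|\nabla N\,\Theta RP^\top\|_{\rm HS}^2
 =\frac CD\,\E'\|\nabla N\,\Theta R\|_{\rm HS}^2\le C\langle h\rangle_\mu .
 \label{fine}
\end{equation}
The right side has expectation at most $C\bar h$. Indeed, $\langle e^{-U}\rangle_\mu\le1$ and $\E_ae^{-U}\ge e^{-C}$, so that
\[
 \bar h\ge\E\langle he^{-U}\rangle_\mu\ge e^{-C}\,\E\langle h\rangle_\mu .
\]

Let $t>0$. On the event $\langle U\rangle_\mu\le t$ we have $\langle e^{-U}\rangle_\mu\ge e^{-t}$, and we use Eq.~(\ref{fine}). The complementary event has probability at most $C/t^2$. There we use Eq.~(\ref{crude}), the bound $\E|a^\mu|^4\le3$ and the Cauchy-Schwarz inequality. Altogether,
\[
 \E|\Delta_\mu|^2\le Ce^{2t}\bar h+C/t .
\]
The choice $t=\frac14\ln(e/\bar h)$, or $t\to\infty$ if $\bar h=0$, gives $\E|\Delta_\mu|^2\le C\omega(\bar h)$. There are at most $\alpha D$ patterns and $\bar h\le\omega(\bar h)$, so Eqs.~(\ref{thermal}) and (\ref{ES}) prove the lemma.

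\section{The stability at small load}

We prove Eq.~(\ref{small}). Let $k=1$, $\alpha\le1/2$ and $0<\kappa<\kappa_c(\alpha)$. Pass to a subsequence on which $Q(\cS)/D^3\to\eta$. Let $J^*$ be the minimizer of least norm of $\sum_\mu(\kappa-a^\mu\cdot J)_+$ on the ball, and put $\lambda^\mu=a^\mu\cdot J^*$. By Eq.~(\ref{link}) and exchangeability, $\E(\kappa-\lambda^1)_+\to0$.

Let $J'$ be the corresponding minimizer without pattern $1$, and put $\lambda'=a^1\cdot J'$. Then $\E\lambda'^2\le1$, and
\begin{equation}
 (\kappa-\lambda^1)_+\le(\kappa-\lambda')_+,\qquad(\lambda^1-\kappa)_+\le|\lambda'| .
 \label{cavity}
\end{equation}
The first inequality follows by comparing the two minima. For the second, suppose $\lambda^1>\kappa$. The two energies then coincide near $J^*$. Locally, and hence globally by convexity, $J^*$ is the minimizer of least norm for both. So $J^*=J'$.

Put $\rho_{\mu\nu}=a^\mu\cdot a^\nu$. Given $a^1$, the overlaps $\rho_{1\nu}$ with $\nu\neq1$ are independent, symmetric and bounded by one. Their moments are $\E\rho^2=1/D$ and $\E\rho^4=Q(\cS)/D^4$. We use the trial embedding strengths
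\[
 x_\mu=1+\sum_{\nu\ne\mu}(\rho_{\mu\nu}^2-\rho_{\mu\nu}).
\]
They have bounded fourth moments, and $\E x_1\to1+\alpha$.

Their negative parts are small. The variable $Y=\rho^2-\rho$ satisfies $Y\ge-1/4$, $\E Y\ge0$ and $\E Y^2\le2/D$. For $t>0$, Taylor's formula gives $\E e^{-tY}\le1+t^2e^{t/4}/D$. Taking $t=2\ln(1/\alpha)\ge1$, we get
\begin{equation}
 \E(x_1)_-^2\le\E e^{-tx_1}\le\exp\big(-t+\alpha t^2e^{t/4}\big)\le C\alpha^2 ,
 \label{negative}
\end{equation}
with an absolute constant $C$.

By Eq.~(\ref{cavity}),
\[
 x_1\lambda^1\ge\kappa x_1-(x_1)_-|\lambda'|-|x_1|(\kappa-\lambda^1)_+ .
\]
The variable $(\kappa-\lambda^1)_+$ is bounded in $L^2$ and tends to zero in $L^1$, hence also in $L^{4/3}$. The expectation of the last term therefore tends to zero. With Eq.~(\ref{negative}),
\begin{equation}
 \liminf\E\,x_1\lambda^1\ge\kappa(1+\alpha)-C\alpha .
 \label{lower}
\end{equation}

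For an upper bound, let $M$ be the matrix of overlaps with its diagonal set to zero, and put $d_\mu=(M^2)_{\mu\mu}$. Then $x=\mathbf 1+d-M\mathbf 1$. Since $|J^*|^2\le D$,
\begin{equation}
 p\,\E\,x_1\lambda^1\le\sqrt D\ \E\Big|\sum_\mu x_\mu a^\mu\Big|\le\big(D\,\E\,x^\top(I+M)x\big)^{1/2}.
 \label{upper}
\end{equation}
Reversing the output of a pattern changes the sign of the corresponding row and column of $M$ and leaves $d$ unchanged. Averaging over the outputs thus removes the off-diagonal entries of every power of $M$. Expanding the quadratic form, we obtain
\[
 \E\,x^\top(I+M)x=p\,\E(1+d_1-d_1^2)+\E\,{\rm tr}\,M^3 .
\]
Here $\E d_1\to\alpha$ and $\E d_1^2\ge(p-1)\E\rho^4\to\alpha\eta$. By Eq.~(\ref{iso}), $\E\,{\rm tr}\,M^3=p(p-1)(p-2)/D^2$. Equations (\ref{lower}) and (\ref{upper}) now give
\[
 \sqrt\alpha\,\kappa\,(1+\alpha)\le(1+\alpha-\alpha\eta+\alpha^2)^{1/2}+C\alpha^{3/2}.
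\]
Letting $\kappa\uparrow\kappa_c(\alpha)$, squaring and expanding in $\alpha$ yields Eq.~(\ref{small}).

\end{document}
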